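# What a Late Join Costs in Decentralized Learning: Sharp Exponents in the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that enters decentralized SGD at distance $D$ from $n-1$ incumbents adds about $D^2/n$ to the consensus error, and the known non-convex post-join bound pays that amount. We show that the cost to stationarity is polynomially smaller, and we find its exponent. Let $\lambda$ be the contraction factor of the mixing matrices, $\eta$ the step size, $L$ the smoothness constant, and $q=\lambda(1+\eta L)<1$. The factor $n^{-1}$ can be replaced by

$$n^{-1-\frac{\log(1/q)}{\log(1/\lambda)}}\ \text{ on changing graphs},\qquad n^{-1-\frac{\operatorname{arccosh}(1/q)}{\operatorname{arccosh}(1/\lambda)}}\ \text{ on fixed graphs}.$$

For every step size the earlier bound admits, both are at most $n^{-13/7}$. Our bound holds under a weaker heterogeneity assumption, and under that assumption neither exponent can be improved. The intuitive rate $n^{-2}$ fails even for identical objectives and exact gradients. We also determine, up to a constant, the cost of the change of objective. It is $O(n^{-2})$ per round, however short the window. The upper bounds and the matching lower bounds extend to cohorts of clients that arrive together.

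## 1 Introduction

In decentralized SGD, clients alternate local gradient steps with averaging over a graph (Lian et al., 2017; Koloskova et al., 2020). A client that arrives mid-run disturbs this process twice. Its data changes the objective, and its model disagrees with everyone else's.

Anonymous (2026), cited below as [JL], analyzes this event without convexity. For $\eta\le\eta_c:=(1-\lambda)/(7L)$, Theorem 2 of [JL] bounds the mean squared gradient over the $T$ rounds after the join by

$$\frac{4G}{\eta T}+\frac{16L^2\Omega^0}{(1-\lambda^2)T}+\frac{2L\eta\sigma^2}{n}+\frac{96\eta^2L^2(\sigma^2+\zeta^2)}{(1-\lambda)^2}.\tag{1}$$

Here $G$ and $\Omega^0$ are the objective gap and the consensus error at the join, and $\sigma,\zeta$ measure noise and heterogeneity. The newcomer adds a *join shock* $\frac{n-1}{n^2}D^2$ to $\Omega^0$. Its excess loss $\Delta$, the *misfit*, adds $\Delta/n$ to the bound on $G$. Both charges are of order $1/n$.

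Our starting point is that the network average responds to the mean *absolute* disagreement between clients. For one outlier the square of that quantity is of order $D^2/n^2$. This does not settle the matter, because mixing can take about $\log n/\log(1/\lambda)$ rounds to reduce absolute disagreement. During those rounds, negative curvature can multiply it by $1+\eta L$ per round. The outcome is a power of $n$, which we compute. Our contributions are as follows.

1. We prove a post-join bound that implies (1) term by term, allows larger step sizes, and lowers the join shock by a power of $n$ (Theorem 2). Its floors match those of Takezawa et al. (2026), who treat networks started in consensus.
2. We show that the shock term is optimal up to a constant on changing graphs, and up to a factor of order $\sqrt{\log n}$ on fixed graphs (Theorem 4). The two classes have different exponents at the same spectral gap.
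3. We replace the misfit charge $\Delta/(n\eta T)$ by $\min\{\Delta/(n\eta T),\,L\Delta/n^2\}$ and show that this is attained (Corollary 3 and Theorem 4).

## 2 Problem Formulation

### 2.1 Decentralized SGD with a late cohort

We number rounds so that the join occurs at the start of round $0$. A set $K$ of $m$ newcomers, $1\le m<n$, joins $n-m$ incumbents. Put $p=m/n$, so that a single arrival has $p=1/n$. Client $i$ holds an objective $f_i$. Let $f_{\rm inc}$ and $f_{\rm new}$ be the average objectives of the two groups, and let $f=(1-p)f_{\rm inc}+pf_{\rm new}$. For $t\ge0$,

$$\theta_i^{t+1}=\sum_{j=1}^n (W_t)_{ij}\,(\theta_j^t-\eta g_j^t),\tag{2}$$

where $g_j^t$ is a stochastic gradient of $f_j$ at $\theta_j^t$.

We write $|\cdot|$ for the Euclidean norm and $J=\frac1n\mathbf 1\mathbf 1^\top$. For an array $X$ with rows $x_1,\dots,x_n$, we write $\bar x$ for the mean row and $\|X\|_r=(\frac1n\sum_i|x_i|^r)^{1/r}$. The models are the rows of $\Theta^t$, and the consensus error is $\Omega^t=\|(I-J)\Theta^t\|_2^2$.

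Let $\theta^-$ and $\Omega^-$ be the average and consensus error of the incumbents alone at the join. Define

$$D^2=\frac1m\sum_{k\in K}|\theta_k^0-\theta^-|^2,\qquad G=f(\bar\theta^0)-f^*,$$
$$\epsilon=f_{\rm inc}(\bar\theta^0)-f_{\rm inc}^*,\qquad \Delta=f_{\rm new}(\bar\theta^0)-f_{\rm new}^*,$$

where stars denote infima. Let $\epsilon^-$ and $\Delta^-$ be the last two gaps evaluated at $\theta^-$. These do not depend on how the newcomers initialize.

### 2.2 The convergence criterion

We use the criterion of [JL],

$$\mathcal M=\frac1T\sum_{t=0}^{T-1}\mathbb E\,|\nabla f(\bar\theta^t)|^2 .$$

All expectations are conditional on the state at the join. The criterion concerns stationarity only, and we make no claim about test accuracy.

## 3 Convergence Analysis

We assume the following.

- **(A1)** Every $f_i$ is $L$-smooth.
- **(A2)** $f_{\rm inc}$ and $f_{\rm new}$ are bounded below.
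- **(A3)** Given the past, the errors $g_i^t-\nabla f_i(\theta_i^t)$ are independent and centered, with second moments at most $\sigma^2$.
- **(A4)** For all $\theta$, $\big(\frac1n\sum_i|\nabla f_i(\theta)-\nabla f(\theta)|^2\big)^{1/2}\le\zeta+B|\nabla f(\theta)|$.
- **(A5)** The $W_t$ are deterministic, nonnegative, symmetric and doubly stochastic, and $\|W_t-J\|_{\rm op}\le\lambda$ for some $\lambda\in(0,1)$.

The setting of [JL] is $B=0$. The relaxation to $B>0$ is of the kind used by Koloskova et al. (2020).

### 3.1 The join event

Let $v\in\mathbb R^n$ be the displacement profile, with $v_k=|\theta_k^0-\theta^-|$ for $k\in K$ and $v_i=0$ otherwise.

**Lemma 1 (Size of the displacement).** *For $1\le r\le2$ we have $\|v\|_r\le p^{1/r}D$. Moreover $|\bar\theta^0-\theta^-|\le pD$.*

*Proof.* The power mean inequality on $K$ gives $\|v\|_r^r\le pD^r$. The triangle inequality gives $|\bar\theta^0-\theta^-|\le\|v\|_1$. ∎

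Bound (1) pays for $r=2$, and the displacement of the average corresponds to $r=1$. The right exponent lies in between. To state it, put

$$a=1+\eta L,\qquad q=a\lambda,\qquad \alpha=\frac{\log a}{\log(1/\lambda)},\qquad s=\frac{\operatorname{arccosh}(1/q)}{\operatorname{arccosh}(1/\lambda)}.$$

When $q<1$ we have $0<1-\alpha<s<1$. The middle inequality holds because $x\mapsto\operatorname{arccosh}(e^x)$ is strictly concave and vanishes at $0$. Since $\alpha\le\eta L/(1-\lambda)$, every $\eta\le\eta_c$ has $\alpha\le1/7$.

### 3.2 The post-join stationarity bound

Set

$$\kappa=\frac{\lambda\eta L}{1-q},\qquad t_*=\Big\lceil\frac{\log(1/p)}{2\log(1/\lambda)}\Big\rceil,\qquad \nu=\sup_t\frac1n\sum_{j<t}\|W_{t-1}\cdots W_j-J\|_F^2 .$$

By (A5), $\nu\le\lambda^2/(1-\lambda^2)$. For a fixed matrix with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, we have $\nu=\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$.

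**Theorem 2 (Post-join stationarity bound).** *Assume (A1)–(A5), $0<\eta L\le\frac12$, $q<1$ and $\kappa B<1$. For every $T\ge1$,*

$$(1-\kappa B)^2\mathcal M\le\underbrace{\frac{4G_T}{\eta T}}_{\text{(i) inherited gap}}+\underbrace{\frac{4L^2S}{T}}_{\text{(ii) consensus transient}}+\underbrace{\frac{2L\eta\sigma^2}{n}}_{\text{(iii) variance floor}}+\underbrace{8(1+\kappa)^2\eta^2L^2\nu\sigma^2+8\kappa^2\zeta^2}_{\text{(iv) topology floor}},\tag{3}$$

*where $G_T=\min\{G,\ (1-p)\epsilon+2\eta Lp^2T\Delta\}$. One may take $S$ to be either $S_0=\Omega^0/(1-q^2)$ or*

$$S_{\rm var}=\frac{2\Omega^-}{1-q^2}+27\,p^{2-\alpha}D^2\Big(\min\Big\{t_*,\frac1{\eta L}\Big\}+\frac1{1-q^2}\Big).$$

*If $W_t$ does not depend on $t$, one may also take*

$$S_{\rm fix}=\frac{2\Omega^-}{1-q^2}+C\,p^{1+s}D^2,$$

*where $C$ depends only on $\lambda$ and $\eta L$.*

To compare with (1), let $B=0$ and $\eta\le\eta_c$. Then $1-q\ge\frac67(1-\lambda)$ and $\kappa\le\frac16$. With $S=S_0$, inequality (3) gives (1) with $16$ lowered to $14/3$ and $96$ lowered to $11$. The other two choices of $S$ change the power of $n$. For example, at $\lambda=0.88$ and $\eta=\eta_c$, the default sparse configuration of [JL], they replace $n^{-1}$ by about $n^{-1.87}$ and $n^{-1.93}$.

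The proof (Appendices A and B) writes the configuration as a concentrated part, tracked in $\ell^1$, plus a diffuse part, tracked in $\ell^2$. Mass is passed from the first to the second once it has spread. On changing graphs we pass all of it at round $t_*$. On a fixed graph we pass it client by client.

The next statement separates what the incumbents contribute from what the newcomers contribute.

**Corollary 3 (The cost of the join).** *Assume (A1)–(A5), $\eta\le\eta_c$ and $B\le3$. Up to an absolute constant, $\mathcal M$ is at most*

$$\frac{\epsilon^-}{\eta T}+\frac{L^2\Omega^-}{(1-\lambda)T}+\frac{L\eta\sigma^2}{n}+\eta^2L^2\Big(\nu\sigma^2+\frac{\lambda^2\zeta^2}{(1-\lambda)^2}\Big)+\underbrace{\min\Big\{\frac p{\eta T},Lp^2\Big\}\Delta^-}_{\text{misfit}}+\underbrace{\frac{LD^2p^{2-\alpha}}{\eta T}}_{\text{shock}}.\tag{4}$$

### 3.3 Limits on any analysis of the join

Call an instance *quiet* if it satisfies (A1)–(A5) with $\sigma=\zeta=0$ and has $\epsilon^-=\Delta^-=\Omega^-=0$. On a quiet instance both floors vanish. A join with $D=0$ gives $\mathcal M=0$, because every local gradient vanishes at $\theta^-$. Any positive value of $\mathcal M$ is therefore caused by the displacement.

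**Theorem 4 (Matching lower bounds).** *Let $0<\eta L\le\frac12$, $q<1$, $p\le\frac12$ and $D>0$. In (a) and (b), let $B\in(0,1]$ be arbitrary.*

*(a) For every $T\ge t_*+1/(\eta L)$, some quiet instance has*
$$\mathcal M\ge cB^2\,\frac{LD^2p^{2-\alpha}}{\eta T},$$
*where $c>0$ is an absolute constant.*

*(b) There are $c,C>0$, depending only on $\lambda$, $\eta L$ and $B$, such that for every $T\ge C\log(e/p)$, some quiet instance with a fixed mixing matrix has*
$$\mathcal M\ge \frac{c\,L^2D^2p^{1+s}}{T\sqrt{\log(e/p)}}.$$

*(c) For every $T\ge1$ and $\Delta^->0$, some instance with $W_t=J$, $\sigma=B=\epsilon^-=\Omega^-=0$ and no displacement has*
$$\mathcal M\ge\tfrac12\min\Big\{\frac p{\eta T},Lp^2\Big\}\Delta^-.$$

Taking $B=1$ in (a) shows that the shock term of (4) is optimal up to an absolute constant. Part (c) does the same for the misfit term, since $\lambda$ can be taken arbitrarily small there, which removes the floor. Taking $B<1/\kappa$ shows that both exponents in Theorem 2 are exact over its whole range of step sizes.

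Parts (a) and (b) need $B>0$. Polynomial amplification also occurs when $B=0$.

**Proposition 5 (The rate $n^{-2}$ fails for identical objectives).** *Let $\eta\le\eta_c$ and $m=1$. There are $c,C>0$, depending only on $\lambda$ and $\eta L$, with the following property. For all $n\ge C$ and $T\ge C\log n$, some quiet instance with $f_1=\dots=f_n$ has $\mathcal M\ge cL^2D^2n^{-2+\alpha/858}/T$.*

So under exactly the assumptions of [JL], the worst-case shock is $n^{-2+\Theta(\alpha)}$.

## 4 Consequences for Initialization and Step Size

### 4.1 When a cold start is harmless

For a single arrival, the shock in (4) is no larger than the incumbents' own gap term whenever $LD^2\le n^{2-\alpha}\epsilon^-$. At $\eta=\eta_c$, bound (1) gives the corresponding conclusion only for $LD^2=O(n\epsilon^-)$. The tolerated displacement thus grows at least as $n^{13/14}$, where (1) gives $n^{1/2}$.

### 4.2 How the step size acts on the shock

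The second term of (1) contains no $\eta$, but the worst-case shock depends on $\eta$ through its exponent. Fix $B\in(0,1]$ and take parameters covered by both Corollary 3 and Theorem 4(a). The worst value of $\mathcal M$ over quiet instances is then of order

$$p^{-\alpha}\cdot\frac{L(pD)^2}{\eta T}.$$

The second factor is the price of moving the average by $pD$. The first is the amplification caused by decentralization. It stays bounded if and only if $\alpha\log(1/p)$ does, and $\eta L\le(1-\lambda)/\log(1/p)$ keeps it at most $e$.

## 5 Related Work

**Decentralized SGD and consensus analysis.** Lian et al. (2017) and Koloskova et al. (2020) control disagreement in mean square. Takezawa et al. (2026) sharpen the noise term to the spectral average $\nu$, for a fixed graph and a common initial model. That coefficient is theirs, and we claim no improvement in the order of the floors. Biswas et al. (2026, Lemma 20) allow unequal initial models at the price of an extra term in the initial disagreement. Our gain comes from using the fact that the disagreement created by a join sits on few clients.

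**Arrivals and open networks.** Hendrickx and Rabbat (2020), Hsieh et al. (2021) and Ruan et al. (2021) study changing membership under convexity. The closest work is [JL], from which we take the model, the four-term layout, and the terms join shock and misfit. Its Appendix E.4 suggests heuristically that the inherited gap is of order $n^{-2}$ under quadratic growth. Our misfit bound needs no growth condition.

**Algorithmic stability.** Hardt et al. (2016) use the $(1+\eta L)$-expansiveness of a gradient step to compare two runs. Richards and Rebeschini (2020) and Le Bars et al. (2024) propagate such differences entrywise through the mixing matrix. We use this device for the concentrated part. On its own it grows exponentially in $T$ at a constant step size, and the transfer to the diffuse part is what stops that growth.

**Reversible random walks.** The edge symmetrization in Lemma 9 follows an idea of Ledrappier (1992) and Gouëzel et al. (2015). The latter prove an inequality between entropy and spectral radius for which regular trees are extremal, and our fixed-graph lower bound imitates such a tree. The transfer rule in Lemma 10 adapts the filling scheme of Chacon and Ornstein (1960) and the divisible sandpile of Levine and Peres (2009).

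## 6 Conclusion

A late join raises the consensus error by order $1/n$, but it affects stationarity much less. The misfit costs $O(n^{-2})$ per round. The displacement costs $n^{-2+\alpha}$ on changing graphs and $n^{-1-s}$ on fixed graphs, and these approach $n^{-1}$ only as $\lambda(1+\eta L)$ approaches $1$.

Three questions remain open. For $B=0$ we know the exponent only up to the constant multiplying $\alpha$. On fixed graphs our bounds differ by $\sqrt{\log n}$, and their constants are not uniform in $\lambda$ and $\eta L$. Finally, we treat one join event, and staggered arrivals would need a further argument.

# Appendix

## A Proofs: The Post-Join Bound

Throughout Appendices A and B the hypotheses of Theorem 2 hold. Write $\nabla F(X)$ for the array with rows $\nabla f_i(x_i)$, and $\Xi^t$ for the array of gradient errors in round $t$. For a scalar random sequence $x$, put $[x]=(\frac1T\sum_{t<T}\mathbb E x_t^2)^{1/2}$. This is a norm, and it is finite for every sequence below by (A1) and (A3). Inequalities between vectors are entrywise.

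### A.1 Descent of the average iterate

**Lemma 6.** *Let $A_t=\|(I-J)\Theta^t\|_1$. Then*
$$\mathcal M\le\frac{2G_T}{\eta T}+\frac{L\eta\sigma^2}n+L^2[A]^2 .$$

*Proof. Step 1, one round.* By double stochasticity, $\bar\theta^{t+1}=\bar\theta^t-\eta(y+\bar\xi^t)$, where $y=\frac1n\sum_i\nabla f_i(\theta_i^t)$. By (A1), $|y-\nabla f(\bar\theta^t)|\le LA_t$.

Let $\Phi$ be any $L$-smooth function and put $e=\nabla f(\bar\theta^t)-\nabla\Phi(\bar\theta^t)$. Smoothness and (A3) give

$$\mathbb E_t\Phi(\bar\theta^{t+1})\le\Phi(\bar\theta^t)-\eta\nabla f(\bar\theta^t)\cdot y+\eta\, e\cdot y+\frac{L\eta^2}2|y|^2+\frac{L\eta^2\sigma^2}{2n}.$$

Use $e\cdot y\le|e|^2+|y|^2/4$ and $L\eta\le\frac12$, and complete the square in $y$. This gives

$$\mathbb E_t\Phi(\bar\theta^{t+1})\le\Phi(\bar\theta^t)+\eta|e|^2-\frac\eta2|\nabla f(\bar\theta^t)|^2+\frac{\eta L^2}2A_t^2+\frac{L\eta^2\sigma^2}{2n}.\tag{5}$$

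*Step 2, the usual potential.* With $\Phi=f-f^*$ we have $e=0$. Summing (5) proves the lemma with $G$ in place of $G_T$. Since $f^*\ge(1-p)f_{\rm inc}^*+pf_{\rm new}^*$, we have $G\le(1-p)\epsilon+p\Delta$. So $G_T=G$ when $2\eta LpT\ge1$, and that case is finished.

*Step 3, a potential that discounts the newcomers.* Otherwise put $\omega_t=2\eta Lp(T-t)\in[0,1]$ and

$$\Phi_t=(1-p)(f_{\rm inc}-f_{\rm inc}^*)+p\,\omega_t(f_{\rm new}-f_{\rm new}^*).$$

Each $\Phi_t$ is nonnegative and $L$-smooth. Apply (5) to $\Phi_{t+1}$. Then $e=p(1-\omega_{t+1})\nabla f_{\rm new}(\bar\theta^t)$. The standard inequality $|\nabla f_{\rm new}|^2\le2L(f_{\rm new}-f_{\rm new}^*)$ yields

$$\Phi_{t+1}(\bar\theta^t)+\eta|e|^2\le\Phi_t(\bar\theta^t).$$

The sum again telescopes, and $\Phi_0(\bar\theta^0)=(1-p)\epsilon+2\eta Lp^2T\Delta$. ∎

### A.2 A consensus recursion in two norms

A *splitting* is a pair of deterministic sequences of nonnegative vectors $w^t,h^t\in\mathbb R^n$ with

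$$w^0+h^0=v,\qquad w^{t+1}+h^{t+1}=aW_tw^t.$$

The vector $w^t$ will dominate the concentrated part, and $h^t$ is the mass handed to the diffuse part in round $t$. The *cost* of the splitting is

$$\Gamma=3\Big(\sum_{t\ge0}\|w^t\|_1^2\Big)^{1/2}+\Big(\sum_{t\ge0}b_t^2\Big)^{1/2},\qquad b_t=\sum_{j\le t}q^{t-j}\|h^j\|_2 .$$

**Lemma 7.** *Let $S=2\Omega^-/(1-q^2)+2\Gamma^2$ for some splitting, or let $S=S_0$. Then*

$$L[A]\le L\sqrt{S/T}+(1+\kappa)\eta L\sigma\sqrt\nu+\kappa\zeta+\kappa B\sqrt{\mathcal M}.$$

*Proof. Step 1, decomposition.* We construct arrays with $\Theta^t=Z^t+U^t$, $|u_i^t|\le w_i^t$, and

$$Z^{t+1}=W_t\big(Z^t-\eta\nabla F(Z^t)-\eta\Xi^t\big)+H^{t+1},\qquad |H_i^{t+1}|\le h_i^{t+1}.\tag{6}$$

Here $\Xi^t$ is the noise of the actual run. We use the fact that a vector of norm at most $w+h$ is the sum of two multiples of itself, of norms at most $w$ and $h$.

Let $\Theta^{\rm warm}$ be $\Theta^0$ with every newcomer moved to $\theta^-$. The rows of $\Theta^0-\Theta^{\rm warm}$ have norms $v_i$. Split this array as $U^0+H^0$ and set $Z^0=\Theta^{\rm warm}+H^0$.

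Given $Z^t$ and $U^t$, consider $W_t\big(U^t-\eta(\nabla F(\Theta^t)-\nabla F(Z^t))\big)$. By (A1) and $W_t\ge0$, its $i$th row has norm at most $a(W_tw^t)_i$. Split it as $U^{t+1}+H^{t+1}$. Then (2) gives (6).

*Step 2, noise.* Let $N^0=0$ and $N^{t+1}=(W_t-J)(N^t-\eta\Xi^t)$, so that

$$N^t=-\eta\sum_{j<t}(W_{t-1}\cdots W_j-J)\Xi^j.$$

By (A3), errors belonging to different rounds or different clients are orthogonal in $L^2$. Hence $\mathbb E\|N^t\|_2^2\le\eta^2\sigma^2\nu$.

*Step 3, remainder.* Put $R^t=(I-J)Z^t-N^t$. By (6),

$$R^{t+1}=(W_t-J)\big(R^t-\eta\nabla F(Z^t)\big)+(I-J)H^{t+1}.$$

Subtracting $\nabla f(\bar z^t)$ from every row of $\nabla F(Z^t)$ does not change the right side. By (A1) and (A4), the resulting array has $\|\cdot\|_2$-norm at most $L\|(I-J)Z^t\|_2+\zeta+B|\nabla f(\bar z^t)|$. Also $|\bar z^t-\bar\theta^t|\le\|w^t\|_1$. Therefore

$$\|R^{t+1}\|_2\le q\|R^t\|_2+\|h^{t+1}\|_2+\lambda\eta\Big(L\|N^t\|_2+\zeta+B|\nabla f(\bar\theta^t)|+BL\|w^t\|_1\Big),$$

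and $\|R^0\|_2\le\sqrt{\Omega^-}+\|h^0\|_2$. Unroll this recursion. Convolution with $(q^j)_{j\ge0}$ multiplies $[\cdot]$ by at most $1/(1-q)$, so

$$L\big[\|R\|_2\big]\le L\sqrt{\frac{\Omega^-}{(1-q^2)T}}+L[b]+\kappa\Big(\eta L\sigma\sqrt\nu+\zeta+B\sqrt{\mathcal M}+BL\big[\|w\|_1\big]\Big).$$

*Step 4, collect.* We have $A_t\le2\|w^t\|_1+\|N^t\|_2+\|R^t\|_2$ and $2+\kappa B\le3$. The terms involving $\Omega^-$, $w$ and $b$ thus sum to at most

$$\frac L{\sqrt T}\Big(\sqrt{\frac{\Omega^-}{1-q^2}}+\Gamma\Big)\le L\sqrt{S/T}.$$

For $S=S_0$, repeat Steps 2–4 with $Z=\Theta$, $U=H=0$, $w=h=0$ and $\|R^0\|_2^2=\Omega^0$. ∎

### A.3 A splitting for changing graphs

**Lemma 8.** *Some splitting has $2\Gamma^2\le27p^{2-\alpha}D^2\big(\min\{t_*,\frac1{\eta L}\}+\frac1{1-q^2}\big)$.*

*Proof.* Let $y^t=a^tW_{t-1}\cdots W_0v$. Take $w^t=y^t$ for $t<t_*$ and $h^{t_*}=y^{t_*}$, with all other terms zero. The definition of $t_*$ gives $\lambda^{2t_*}\le p$ and $a^{2(t_*-1)}\le p^{-\alpha}$.

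For $t<t_*$ we have $\|w^t\|_1\le a^tpD$. Since $\eta L\le\frac12$, we also have $(1-a^{-2})^{-1}\le1/(\eta L)$. Thus

$$\sum_t\|w^t\|_1^2\le p^{2-\alpha}D^2\min\{t_*,1/(\eta L)\}.$$

Separating the mean of $v$ from its centered part gives

$$\|h^{t_*}\|_2^2\le a^{2t_*}\big(p^2D^2+\lambda^{2t_*}pD^2\big)\le2a^2p^{2-\alpha}D^2\le\tfrac92p^{2-\alpha}D^2 .$$

Finally, $\sum_tb_t^2=\|h^{t_*}\|_2^2/(1-q^2)$. The claim follows from $(3\sqrt x+\sqrt{9y/2})^2\le\frac{27}2(x+y)$. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

Take square roots in Lemma 6 and insert Lemma 7:

$$(1-\kappa B)\sqrt{\mathcal M}\le\sqrt{\frac{2G_T}{\eta T}+\frac{L\eta\sigma^2}n}+L\sqrt{\frac ST}+(1+\kappa)\eta L\sigma\sqrt\nu+\kappa\zeta .$$

Square, using $(x_1+x_2+x_3+x_4)^2\le2x_1^2+4x_2^2+8x_3^2+8x_4^2$. This is (3). Lemma 8 supplies $S_{\rm var}$, and Lemma 10 below supplies $S_{\rm fix}$. ∎

For the corollary, put $\omega=\min\{1,2\eta LpT\}$. Step 2 of Lemma 6 shows that $G_T\le(1-p)\epsilon+p\omega\Delta$. A nonnegative $L$-smooth function $\Phi$ satisfies

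$$\Phi(x+z)\le\Phi(x)+\frac{|\nabla\Phi(x)|^2}{2L}+L|z|^2\le2\Phi(x)+L|z|^2.$$

With Lemma 1 this gives $G_T\le2\epsilon^-+2p\omega\Delta^-+Lp^2D^2$. For $\eta\le\eta_c$ and $B\le3$ we have $\kappa B\le\frac12$ and

$$\frac1{1-q^2}\le\frac1{1-q}\le\frac7{6(1-\lambda)}\le\frac1{6\eta L}.$$

Substituting these into (3) with $S=S_{\rm var}$ gives (4). ∎

## B Proofs: Fixed Graphs

Let $W_t=W$. Put $\beta=\operatorname{arccosh}(1/\lambda)$ and $r=2/(1+s)\in(1,2)$, so that

$$a\cosh(s\beta)=\cosh\beta=1/\lambda.\tag{7}$$

We use the inner product $\langle x,y\rangle=\frac1n\sum_ix_iy_i$. For $V\subseteq\{1,\dots,n\}$, let $W_V$ be $W$ with all rows and columns outside $V$ set to zero, and define $v_V$ in the same way.

### B.1 Amplification inside a small set

**Lemma 9.** *There are $\delta,C_1>0$, depending only on $\lambda$ and $a$, such that for every $V$ with $|V|\le\delta n$ we have $\|aW_V\|_{\rm op}<1$ and*
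$$\|(I-aW_V)^{-1}v_V\|_1\le C_1p^{1/r}D.$$

*Proof.* Let

$$\gamma=\frac{s\tanh(s\beta)}{\tanh\beta}\in(0,1),\qquad \delta=\min\Big\{\frac{1-q}{2a},\ \frac{\lambda\gamma(1-1/a)^r}2\Big\}.$$

*Step 1, an $\ell^2$ bound.* Writing $W=(W-J)+J$ gives $\|W_V\|_{\rm op}\le\lambda+\delta$, and so $\|aW_V\|_{\rm op}\le(1+q)/2$. By the Neumann series, $g=(I-aW_V)^{-1}v_V$ is nonnegative and supported on $V$, with $\|g\|_2\le2\sqrt pD/(1-q)$. In this proof, powers of $g$ are entrywise. Hölder's inequality and Lemma 1 give

$$\langle g^{r-1},v\rangle\le\|g\|_2^{r-1}\|v\|_{2/(3-r)}\le\Big(\frac2{1-q}\Big)^{r-1}pD^r.\tag{8}$$

*Step 2, an inequality on each edge.* For $x\ge0$, $\cosh(sx)$ is a concave function of $\cosh x$. Indeed, its derivative $s\sinh(sx)/\sinh x$ is decreasing, because $s\coth(sx)<\coth x$. By (7), the tangent line at $x=\beta$ gives

$$a\cosh(sx)\le\gamma\cosh x+(1-\gamma)/\lambda\qquad(x\in\mathbb R).$$

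For $y,z>0$, put $x=\frac r2\log(y/z)$ and multiply by $(yz)^{r/2}$. Since $sr/2=1-r/2$, we obtain

$$a\,\frac{y^{r-1}z+yz^{r-1}}2\le\gamma\,\frac{y^r+z^r}2+\frac{1-\gamma}\lambda(yz)^{r/2}.\tag{9}$$

By continuity, (9) holds for all $y,z\ge0$.

*Step 3, sum over edges inside $V$.* For $i\in V$ let $o_i=\sum_{j\notin V}W_{ij}$, and put $E=\frac1n\sum_{i\in V}o_ig_i^r$. Apply (9) to $(g_i,g_j)$ and sum over $i,j\in V$ with weights $W_{ij}/n$. Using symmetry and $\langle y,Wy\rangle\le\lambda\|y\|_2^2+\bar y^2$, we get

$$a\langle g^{r-1},Wg\rangle\le\gamma(\|g\|_r^r-E)+(1-\gamma)\|g\|_r^r+\lambda^{-1}\|g^{r/2}\|_1^2 .$$

The equation $g=v_V+aW_Vg$ gives $\|g\|_r^r=\langle g^{r-1},v\rangle+a\langle g^{r-1},Wg\rangle$. The terms $\|g\|_r^r$ cancel, which leaves

$$\gamma E\le\langle g^{r-1},v\rangle+\lambda^{-1}\|g^{r/2}\|_1^2 .\tag{10}$$

*Step 4, mass balance.* Let $X=\frac1n\sum_{i\in V}o_ig_i$. Summing the equation for $g$ gives $\|g\|_1=\|v_V\|_1+a(\|g\|_1-X)$, so $X\ge(1-1/a)\|g\|_1$. Since $|V|\le\delta n$ and $o_i\le1$, Hölder's inequality gives

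$$E\ge\delta^{1-r}X^r,\qquad \|g^{r/2}\|_1^2\le\delta^{2-r}\|g\|_1^r .$$

Substitute both into (10). By the choice of $\delta$,

$$\tfrac12\gamma(1-1/a)^r\delta^{1-r}\|g\|_1^r\le\langle g^{r-1},v\rangle,$$

and (8) finishes the proof. ∎

### B.2 The filling rule

**Lemma 10.** *Some splitting has $2\Gamma^2\le Cp^{1+s}D^2$, where $C$ depends only on $\lambda$ and $a$.*

*Proof.* The case $D=0$ is trivial. Otherwise put $\mu=p^{1/r}D\ge\|v\|_1$ and $c=(1+aC_1)\mu/\delta$. Each client hands over the mass it receives until it has handed over $c$ in total. Formally, let $g_{-1}=k_{-1}=0$, and for $t\ge0$ define the vectors

$$y_t=v+aWg_{t-1},\qquad g_t=(y_t-c\mathbf 1)_+,\qquad k_t=\min\{y_t,c\mathbf 1\}.$$

By induction, all three sequences are nondecreasing. Set $w^t=g_t-g_{t-1}$ and $h^t=k_t-k_{t-1}$. Then $w^0+h^0=v$ and $w^{t+1}+h^{t+1}=y_{t+1}-y_t=aWw^t$, so this is a splitting.

We show by induction that $\|g_t\|_1\le C_1\mu$. If this holds at $t-1$, then $\|y_t\|_1\le\delta c$. By Markov's inequality, the support $V$ of $g_t$ has at most $\delta n$ elements. Since $g_{t-1}\le g_t$, we have $g_t\le v_V+aW_Vg_t$. The matrix $(I-aW_V)^{-1}$ is nonnegative, so $g_t\le(I-aW_V)^{-1}v_V$, and Lemma 9 closes the induction.

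It follows that $\sum_t\|w^t\|_1\le C_1\mu$. Also $\sum_th^t\le c\mathbf 1$, which implies $\sum_t\|h^t\|_2^2\le c^2$. Young's convolution inequality now gives $\Gamma\le3C_1\mu+c/(1-q)$. Finally, $\mu^2=p^{1+s}D^2$. ∎

## C Proofs: The Lower Bounds

### C.1 Mixing matrices and objectives

**Lemma 11 (Completion).** *Let $Q$ be symmetric and nonnegative, with row sums at most $1$ and $\|Q\|_{\rm op}\le\lambda$. Then some $W\ge Q$ satisfies (A5) and agrees with $Q$ on every column of $Q$ that sums to $1$.*

*Proof.* The vector $o=\mathbf 1-Q\mathbf 1$ is nonnegative, and it is nonzero because $\lambda<1$. Put $W=Q+oo^\top/(\mathbf 1^\top o)$. This matrix is symmetric, nonnegative and stochastic. It is a positive semidefinite rank-one perturbation of $Q$. By interlacing, all its eigenvalues are at least $-\lambda$, and at most one exceeds $\lambda$. That one is the eigenvalue $1$, with eigenvector $\mathbf 1$. ∎

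All our instances are one-dimensional and use exact gradients. Parts (a) and (b) of Theorem 4 share the following objectives. Let $\phi(x)=Lx^2/2$ for $|x|\le a^TD$, extended linearly outside this interval so that $\phi$ is $C^1$. Put $\chi=B^2/16$. A set of at most $\chi n$ incumbents, the *amplifiers*, hold $f_i=-\phi$. All other clients hold $f_i=\phi$. Incumbents start at $0$ and newcomers at $D$.

Then $f=\bar c\,\phi$ with $\bar c\ge1-2\chi\ge\frac12$, and

$$\frac1n\sum_i(f_i'-f')^2=(1-\bar c^2)\phi'^2\le4\chi\phi'^2\le B^2f'^2 .$$

Since $p\le\frac12$, both $f_{\rm inc}$ and $f_{\rm new}$ are positive multiples of $\phi$. The instance is therefore quiet. Because $\phi'$ is bounded, it also satisfies the heterogeneity assumption of [JL] with some finite constant.

Up to round $T$, all models stay in $[0,a^TD]$. A gradient step multiplies an amplifier's model by $a$ and any other model by $1-\eta L\ge\frac12$. The dynamics are linear with nonnegative coefficients. Hence we obtain a lower bound on the total mass $\sum_i\theta_i^t$ by replacing $W$ with $Q$ and counting only selected paths. Also $f'(\bar\theta^t)\ge L\bar\theta^t/2$.

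### C.2 Proof of Theorem 4(a)

*Step 1, a slow dilation.* Put $\rho=\lambda^{-2}$. Consider the Markov chain on the positive integers that moves from $i$ to $\lceil Y\rceil$, with $Y$ uniform on $(\rho(i-1),\rho i]$. It never moves down. The probability $P_{ji}$ of moving from $i$ to $j$ is the length of

$$(i-1,i]\cap(\lambda^2(j-1),\lambda^2j].$$

So the columns of $P$ sum to $1$ and the rows sum to $\lambda^2$. By the Schur test, every submatrix of $P$ has operator norm at most $\lambda$.

The integral of $\lceil y\rceil-y$ over an interval of length $\rho$ is at most $\frac12+(\rho-1)$. Hence

$$\mathbb E\lceil Y\rceil\le\rho\big(i-\tfrac12\big)+1-\frac1{2\rho}\le\rho i .$$

If $X_0$ is uniform on $\{1,\dots,m\}$, the chain therefore satisfies $\mathbb EX_t\le m\rho^t$.

*Step 2, the graphs.* Suppose first that $p\le\chi/8$. Take two disjoint banks of $N=\lfloor\chi n/2\rfloor$ amplifiers, each numbered $1,\dots,N$. Note that $N\ge\chi n/4\ge2m$. Number the newcomers $1,\dots,m$. Let

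$$t_0=\lfloor\log(N/2m)/\log\rho\rfloor\le t_*.$$

In each round $t<t_0$ we send mass from a source to a target. In round $0$ the source is $K$ and the target is the first bank. In later rounds the source is the previous target and the target is the other bank. Let $Q_t$ have the entry $P_{ji}$, placed symmetrically, between source client $i$ and target client $j$. By Step 1, Lemma 11 applies and gives $W_t$. For $t\ge t_0$ take $W_t=J$.

*Step 3, growth.* By Markov's inequality and monotonicity, the chain stays in $\{1,\dots,N\}$ up to time $t_0$ with probability at least $\frac12$. Every gradient step on such a path, except the first, multiplies mass by $a$. Since $a^{t_0}\ge(N/2m)^{\alpha/2}/a$ and $a\le\frac32$,

$$\bar\theta^{t_0}\ge\frac{pD\,a^{t_0-1}}4\ge\frac{pD}9\Big(\frac{\chi}{8p}\Big)^{\alpha/2}.\tag{11}$$

This also holds if $t_0=0$. If $p>\chi/8$, use no amplifiers and take $t_0=0$ and $W_t=J$. Then $\bar\theta^0=pD$ is again at least the right side of (11).

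*Step 4, recovery takes time.* In every round $\bar\theta^{t+1}\ge(1-\eta L)\bar\theta^t$. As $T-t_0\ge1/(\eta L)$,

$$T\mathcal M\ge\frac{L^2(\bar\theta^{t_0})^2}4\cdot\frac{1-e^{-2}}{2\eta L}\ge\frac{L(\bar\theta^{t_0})^2}{10\eta}\ge\frac{\chi}{6480}\cdot\frac{LD^2p^{2-\alpha}}\eta .$$

The last step uses (11) and $\alpha<1$. ∎

### C.3 Proof of Theorem 4(b)

Constants here depend only on $\lambda$, $\eta L$ and $B$. If $p$ exceeds a small constant, take $W=J$ and use round $0$ alone, which gives $T\mathcal M\ge(LpD/2)^2$. So assume that $p$ is small.

*Step 1, a layered graph.* Let $b=e^{2\beta}$, with $\beta$ as in (7). Let $\ell$ be the largest integer with $\sum_{j=1}^\ell mb^j\le\chi n$. Then $b^\ell\ge c/p$ and $2\le\ell\le C\log(e/p)$. Layer $0$ is $K$. For $1\le j\le\ell$, layer $j$ consists of $N_j=\lfloor mb^j\rfloor$ amplifiers. For all $j\ge0$ put $\pi_j=\lfloor mb^j\rfloor/(mb^j)$, and note that

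$$1\ge\pi_j\ge\max\{\tfrac12,1-b^{-j}\}\ge\exp(-2b^{-j}).$$

Let $Q$ join every client of layer $j$ to every client of layer $j+1$ with weight $1/((1+b)mb^j)$. From layer $j$, a fraction $\pi_{j+1}b/(1+b)$ of the mass moves up and a fraction $\pi_{j-1}/(1+b)$ moves down, whenever those layers exist. So the row sums are at most $1$.

Each block of $Q$ has norm at most $\sqrt b/(1+b)=\lambda/2$. The even-indexed blocks act on disjoint sets of clients, as do the odd-indexed ones, so $\|Q\|_{\rm op}\le\lambda$. Let $W$ be the completion of $Q$.

*Step 2, change of measure.* Let $(X_u)_{u\ge0}$ be the walk on $\mathbb Z$ that starts at $1$ and takes steps $\pm1$ with probabilities $e^{\pm s\beta}/(2\cosh s\beta)$. By (7),

$$\frac{ab}{1+b}=b^{\frac{1-s}2}\frac{e^{s\beta}}{2\cosh s\beta},\qquad\frac a{1+b}=b^{-\frac{1-s}2}\frac{e^{-s\beta}}{2\cosh s\beta}.$$

Thus a path from layer $1$ to layer $\ell$ through amplifiers has weight $b^{(1-s)(\ell-1)/2}$ times its probability under $X$, times one factor $\pi_j$ for each entry into a layer $j$.

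Let $\tau$ be the hitting time of $\ell$, and put

$$Y=\mathbf 1\{X_u\ge1\text{ for all }u\}\,\exp\Big(-2\sum_{u\ge1}b^{-X_u}\Big)\in[0,1].$$

Round $0$ delivers mass at least $mD/8$ to layer $1$. Therefore

$$\bar\theta^{t+1}\ge\tfrac18\,pD\,b^{(1-s)(\ell-1)/2}\;\mathbb E\big(Y\mathbf 1\{\tau=t\}\big).$$

*Step 3, the arrival window.* The walk has positive drift. It avoids $0$ with positive probability, and $\sum_ub^{-X_u}<\infty$ almost surely. So $\mathbb EY>0$, and this number does not depend on $m$ or $n$.

The time $\tau$ is a sum of $\ell-1$ i.i.d. passage times of finite variance. By Chebyshev's inequality, there is a set $\mathcal T$ of at most $C\sqrt\ell$ integers, each at most $C\ell$, with $\Pr(\tau\notin\mathcal T)\le\mathbb EY/2$. Hence

$$\sum_{t\in\mathcal T}\bar\theta^{t+1}\ge c\,pD\,b^{(1-s)\ell/2}\ge c'Dp^{(1+s)/2}.$$

These rounds lie in the window once $T\ge C'\log(e/p)$. Cauchy–Schwarz then gives $T\mathcal M\ge c''L^2D^2p^{1+s}/\sqrt\ell$. ∎

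### C.4 Proof of Theorem 4(c)

Choose $x_0>0$ with $Lx_0^2/2=\Delta^-$. The incumbents hold the zero function. The newcomers hold $Lx^2/2$, extended linearly beyond $|x|=x_0$. Everyone starts at $x_0$, and $W_t=J$. Then $\bar\theta^t=(1-\eta Lp)^tx_0$, and

$$\mathcal M=\frac{2Lp^2\Delta^-}T\sum_{t<T}(1-\eta Lp)^{2t}\ge2Lp^2\Delta^-\,\frac{1-e^{-2\eta LpT}}{2\eta LpT}.$$

The claim follows from $1-e^{-x}\ge\frac12\min\{x,1\}$. ∎

### C.5 Proof of Proposition 5

*Step 1, an objective that repels at every scale.* Give every client

$$f(x)=\frac L{44}x^2(1-\sin\varphi),\qquad\varphi=2\pi\log(|x|/D),\qquad f(0)=0.$$

This function is nonnegative and $C^1$. For $x\ne0$,

$$f'(x)=\frac{Lx}{44}(2-2\sin\varphi-2\pi\cos\varphi),\qquad f''(x)=\frac L{44}\big(2+(4\pi^2-2)\sin\varphi-6\pi\cos\varphi\big).$$

Since $(4\pi^2-2)^2+36\pi^2<42^2$, the function is $L$-smooth. Say that $x>0$ lies in a *band* if $\log(x/D)\in\mathbb Z+[0,\frac16]$. There $f'(x)\le-Lx/44$, so a gradient step multiplies $x$ by a factor in $[1+\eta L/44,\,a]$.

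*Step 2, keeping the mass in bands.* We arrange that in round $t$ exactly $N_t$ clients hold a common value $x_t$ in a band, while all others hold $0$. Initially $N_0=1$ and $x_0=D$. Let $a_t$ be the gradient multiplier at $x_t$.

Suppose $N_{t+1}\ge N_t/\lambda^2$ and $N_t+N_{t+1}\le n$. Join the current clients to $N_{t+1}$ others by a complete bipartite graph with weights $1/N_{t+1}$. This matrix has norm $\sqrt{N_t/N_{t+1}}\le\lambda$, and the columns of the current clients sum to $1$. Its completion therefore moves all the mass to the new clients, and $x_{t+1}=a_tx_tN_t/N_{t+1}$.

Put $\Lambda=\log(1/\lambda)$. Choose $N_{t+1}$ as the least integer that is at least $\max\{N_t/\lambda^2,12,1/\Lambda\}$ and places $x_{t+1}$ in a band. The logarithms of consecutive candidates differ by at most $\min\{\frac1{12},\Lambda\}$, so such an integer exists.

*Step 3, the construction lasts for order $\log n/\Lambda$ rounds.* Call a round $t\ge1$ a *skip* if $N_{t+1}>\lceil N_t/\lambda^2\rceil$. The first candidate $\lceil N_t/\lambda^2\rceil$ raises $\log N$ by between $2\Lambda$ and $3\Lambda$. Since $\log a\le\Lambda/7$, it lowers $\log x$ by between $0$ and $3\Lambda$.

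A skip raises $\log N$ by at most $1$ more, and it leaves $\log x$ in the upper half of a band. Consecutive skips are therefore at least $1/(36\Lambda)$ rounds apart. Hence $\log N_t\le C+39\Lambda t$, and $N_t\le n/2$ up to some round $t_1$ with $|t_1-\log n/(39\Lambda)|\le C'$. From round $t_1$ on, use $W_t=J$.

*Step 4, the average visits a band.* For $t\le t_1$,

$$\bar\theta^t=\frac Dn\prod_{j<t}a_j\ge\frac Dn\,a^{t/44},$$

by Bernoulli's inequality. The increments of $\log\bar\theta^t$ lie in $[\log(1+\eta L/44),\frac17]$, so the average cannot step over a band. For large $n$, it thus lies in a band at some round $t\in[t_1-C'',t_1]$. At that round

$$|f'(\bar\theta^t)|\ge L\bar\theta^t/44\ge cLDn^{-1+\alpha/1716}.$$

Squaring gives the claim. ∎
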